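# Closed Faces and Optimal Sets of Infinite Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closed faces of the set of feasible flows in a countable network with finite node degrees and finite flow bounds, under the non-vanishing support assumption of Romeijn, Sharma and Smith. This assumption concerns only the extreme points and holds whenever the data are integral. We show that it forces every nonempty closed face to be obtained by fixing some arcs at their bounds. Consequently every such face is exposed, and a flow is optimal for a lower semicontinuous concave cost as soon as it attains every bound that some optimal flow attains. The result is not a consequence of total unimodularity: it fails for a totally unimodular system with integer data and at most three nonzeros in each row and column. For networks with integer data we also prove an exact Farkas lemma for lower semicontinuous affine functions. For linear costs that are summably bounded below, we show that a finite-cost flow in such a network is optimal exactly when it admits complementary node potentials that vanish at infinity.

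## 1 Introduction

Production, inventory and replacement problems with no fixed terminal date lead to flows in networks with infinitely many nodes. Such a problem may have many optimal plans, and a planner would like to know all of them. For a linear cost the optimal plans form a face of the feasible set, and for a concave cost they form a union of faces. In a finite network every nonempty face is obtained by holding certain arcs at their lower or upper bounds. We ask whether the same is true of the closed faces in an infinite network.

Romeijn, Sharma and Smith [9] studied the faces that consist of a single point. They found that an extreme flow need not be determined by the arcs that it holds at a bound. It is so determined under their *non-vanishing support assumption*, which asks that in each extreme flow the remaining arcs stay a fixed distance from their bounds. They also proved that integer data give integer extreme points, and hence non-vanishing support. Ghate and Smith [5] extended the description of extreme points by active constraints to a class of countably infinite linear programs, and related support conditions underlie the simplex method of Ghate, Ryan and Smith [4]. Yu, Zhang and Zhou [15] have recently studied extreme flows on measurable spaces. We know of no earlier description of the larger faces.

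In finite dimensions such a description follows from linear programming duality. Duality and complementary slackness for infinite problems have been obtained under additional hypotheses on the constraints, the costs or the prices; see Romeijn, Smith and Bean [10], Sharkey and Romeijn [12], Rademacher, Toriello and Vielma [8], Nourollahi and Ghate [6], and Ryan, Smith and Epelman [11]. Aharoni et al. [1] established complementary slackness for the maximum flow problem in every countable network. Results of this kind start from an objective function. A closed face of a compact convex set need not be the optimal set of any continuous linear objective, so they do not answer our question.

In this paper we answer it for networks with finite degrees and finite bounds. Our main result, Theorem 3.9, states that non-vanishing support, with no further hypothesis, implies that every nonempty closed face is obtained by fixing arcs at their bounds. Two natural strengthenings are false. It is not enough that every extreme point be determined by its active bounds, and the network cannot be replaced by a totally unimodular system, even with integer data. For integer data the proof gives two further results. Every lower semicontinuous affine function with a finite minimum equals that minimum plus a nonnegative combination of the slacks of the bounds, where infinite coefficients are allowed. For linear costs that are summably bounded below, the optimal flows among those of finite cost are characterized by node potentials that tend to zero. Neither result requires acyclicity, discounting, or a limit on the growth of the capacities.

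Section 2 fixes the terminology. Section 3 presents three examples, proves the main result, and specializes to integer data. Section 4 treats lot-sizing with backlogging, and Section 5 lists questions that remain open.

## 2 Notation and Definitions

### 2.1 Network definitions

Throughout, $G=(N,A)$ is a countable directed network without loops in which every node meets finitely many arcs. We fix an enumeration of $N$. Node $i$ has a demand $d(i)\in\mathbb R$. Arc $a$ has finite bounds $\ell(a)\le u(a)$, and its *width* is $u(a)-\ell(a)$.

Paths do not repeat nodes, and a *line* is a two-way infinite path. Paths, lines and cycles may use arcs in either direction unless they are called directed. A *circulation* is a real function on the arcs with equal inflow and outflow at each node. A function $\pi:N\to\mathbb R$ *vanishes at infinity* if $\{i:|\pi(i)|>\varepsilon\}$ is finite for every $\varepsilon>0$. Given arc costs $c$, the *reduced cost* of $a=(i,j)$ is
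$$c^\pi(a)=c(a)-\pi(i)+\pi(j).$$

We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and we set $0\cdot\infty=0$. A series whose negative parts are summable has a value in $(-\infty,\infty]$ that does not depend on the order or grouping of its terms.

### 2.2 Feasible flows and faces

Let $P$ be the set of $y\in\mathbb R^A$ such that $\ell\le y\le u$ and, at every node $i$, inflow minus outflow equals $d(i)$. We assume that $P\neq\emptyset$. In the product topology, $P$ is a compact metrizable convex set.

Each arc $a$ contributes two *bounds*. The *slack* $s_b(y)$ of a bound $b$ is $y(a)-\ell(a)$ for the lower bound and $u(a)-y(a)$ for the upper bound. A bound is *active* at $y$ if its slack is zero. Let $r_y(a)$ be the smaller of the two slacks of $a$. The arc is *free* at $y$ if $r_y(a)>0$, and *restricted* otherwise.

A *face* of $P$ is a nonempty convex set $F\subseteq P$ such that $\alpha y+(1-\alpha)y'\in F$, with $y,y'\in P$ and $0<\alpha<1$, implies $y,y'\in F$. The set $\operatorname{ext}F$ of its extreme points is contained in $\operatorname{ext}P$. A *coordinate face* is a nonempty set of the form
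$$\{y\in P: s_b(y)=0\text{ for all }b\in Z\},$$
where $Z$ is a set of bounds. Every coordinate face is a closed face. We write $P(x)$ for the coordinate face defined by the bounds that are active at $x$.

A function $f:P\to(-\infty,\infty]$ is *affine* if $f(\alpha y+(1-\alpha)y')=\alpha f(y)+(1-\alpha)f(y')$ whenever $0<\alpha<1$, and *concave* if $\ge$ holds. It is *proper* if it is finite somewhere.

The following is Assumption 3.12 of [9].

**Assumption 2.1 (Non-vanishing support)** *For each extreme point $x$ of $P$ there is $\theta>0$ such that $r_x(a)\ge\theta$ for every arc $a$ that is free at $x$.*

The number $\theta$ may depend on $x$. By [9, Theorem 3.18], if $d$, $\ell$ and $u$ are integral then all extreme points are integral, so the assumption holds. (That paper takes $G$ connected and $\ell<u$. One reduces to this case by eliminating arcs of zero width and treating the components separately.)

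## 3 Closed Faces

### 3.1 Why the finite description of faces does not carry over

In a finite network, if $y\in P(x)$ then the segment from $y$ to $x$ can be extended slightly beyond $x$. Every face containing $x$ therefore contains $P(x)$. Our first example shows that this argument breaks down even for integer data. The other two show that the conclusion itself can fail.

**Example 1.** Let $N=\mathbb Z$, with arcs $(i,i+1)$ and $(i+1,i)$ for all $i$, bounds $0$ and $1$, and zero demands. The net flow $\nu(y)=y(i,i+1)-y(i+1,i)$ does not depend on $i$, and it takes every value in $[-1,1]$ on $P$. Let
$$x(i,i+1)=x(i+1,i)=2^{-|i|-1}.$$
All arcs are free at $x$, so $P(x)=P$. However, if $x=\alpha y+(1-\alpha)y'$ with $y,y'\in P$ and $0<\alpha<1$, then $0\le y\le x/\alpha$, and so $\nu(y)=0$. The flows reached by the finite argument are not even dense in $P(x)$.

**Example 2.** Take two infinite directed paths entering a node and one leaving it, with all demands zero. The entering arcs have bounds $0$ and $1$. The $n$th leaving arc has bounds $1-1/n$ and $3$. In terms of the flows $s,t$ on the entering paths, $P$ is the triangle
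$$\{(s,t)\in[0,1]^2:s+t\ge1\}.$$
At each of its three extreme points the free arcs are those of the leaving path. Thus they contain no cycle or line, and each extreme point is determined by its active bounds. Yet the edge $s+t=1$ is not a coordinate face, since no bound is active at $(\frac12,\frac12)$. Here Assumption 2.1 fails.

**Example 3.** For $p,q\in\mathbb Q^2$ write $p\prec q$ if $p_1<q_1$ and $p_2<q_2$. Consider the system
$$y(q)-y(p)-t(p,q)=0\quad(p\prec q),\qquad 0\le y\le1,\quad 0\le t\le 1.$$
Its matrix is a transposed incidence matrix with signed unit columns appended, so it is totally unimodular. Its solution set $K$ is an infinite version of the order polytope [13], and we identify each solution with its part $y$. Every $y\in K$ is the midpoint of the solutions $y^2$ and $2y-y^2$. Hence all extreme points are $0$–$1$ vectors. Let
$$F=\{y\in K: y(p)\le y(q)\text{ whenever }p_1<q_1\}.$$

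We claim that this closed convex set is a face. Suppose that $x=\alpha y+(1-\alpha)y'\in F$ with $y,y'\in K$ and $0<\alpha<1$, and let $p_1<q_1$. Choose rationals $p_1<\tau_1<\dots<\tau_{2m}<q_1$ and $M>\max\{|p_2|,|q_2|\}$. Put $v^k=(\tau_{2k-1},-M)$ and $w^k=(\tau_{2k},M)$. Since $x\in F$, we have $\sum_{k=1}^m (x(w^k)-x(v^k))\le1$, so one of the terms is at most $1/m$. For that $k$, the relations $p\prec w^k$, $v^k\prec w^k$ and $v^k\prec q$ give
$$y(p)\le y(w^k)\le y(v^k)+\frac1{\alpha m}\le y(q)+\frac1{\alpha m}.$$
Letting $m\to\infty$ shows that $y\in F$, and likewise $y'\in F$.

Now let $\varphi:\mathbb Q\to(0,1)$ be strictly increasing. The solution $\varphi(p_1)$ lies in $F$ and has no active bound, while the solution $\varphi(p_2)$ lies outside $F$. So $F$ is not a coordinate face.

The system can be made sparse. Replace each $y(p)$ by a sequence of copies, equate consecutive copies, and use each copy in at most one of the original equations. The matrix keeps its form, and now has at most three nonzeros in each row and column.

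Example 3 shows that a proof must use more about networks than total unimodularity. We do so in Lemma 3.2, through the structure of limits of paths.

### 3.2 Faces that contain a separated flow

Call $x\in P$ *separated* if its positive slacks are bounded away from zero. This is stronger than the requirement in Assumption 2.1, since it also applies to the inactive bound of a restricted arc. Assumption 2.1 is not used in this subsection.

We first expand an affine function in terms of slacks, with no control over the constant term. The increasing approximation in the proof is classical (see Alfsen [3, Section I.1]).

**Lemma 3.1** *Let $f$ be a proper lower semicontinuous affine function on $P$. Then there are $\kappa\in\mathbb R$ and $\mu_b\in[0,\infty]$ such that*
$$f(y)=\kappa+\sum_b\mu_bs_b(y)\qquad(y\in P).\tag{1}$$

**Proof:** Call a function *finitary* if it is a constant plus a linear combination of finitely many arc flows. Suppose that a finitary $g$ is positive on $P$. By compactness, $g$ is positive on the set defined by all the bounds and the balance equations at the first $n$ nodes, for some $n$. Minimizing $g$ over that set is a finite linear program. By duality, $g$ has a representation (1) with $\kappa>0$ and finitely many nonzero coefficients.

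Let $\mathcal G$ be the set of finitary $g$ with $g<f$ on $P$. It is nonempty because $f$ is bounded below. Take $g',g''\in\mathcal G$ and a point $(y_0,t_0)\in P\times\mathbb R$ with $t_0<f(y_0)$. The convex hull of this point and the graphs of $g'$ and $g''$ over $P$ is compact. Since $f$ is affine, this hull is disjoint from the closed convex epigraph of $f$. A closed hyperplane therefore strictly separates the two sets. It is not vertical, because both sets have a point above any $y$ with $f(y)<\infty$. Continuous linear functionals on $\mathbb R^A$ are finitary, so the hyperplane is the graph of some $g\in\mathcal G$. This function satisfies $g(y_0)>t_0$, and $g>\max\{g',g''\}$ on $P$.

Thus the relatively open sets $\{(y,t)\in P\times\mathbb R:t<g(y)\}$, for $g\in\mathcal G$, cover $\{(y,t):t<f(y)\}$. Countably many of them suffice, since $P\times\mathbb R$ is second countable. Using the previous paragraph repeatedly, we obtain $g_0<g_1<\cdots$ in $\mathcal G$ converging pointwise to $f$, with $g_0$ constant. Apply the first paragraph to each difference in
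$$f=g_0+\sum_{n\ge1}(g_n-g_{n-1})$$
and add the representations. The constants have a finite sum because $f$ is proper. □

Our aim is to raise $\kappa$ to the minimum of $f$. In a finite network this is done with shortest path distances in the residual network (see Ahuja, Magnanti and Orlin [2]). We modify that construction by allowing a path to stop at any node for a suitable fee.

**Lemma 3.2** *Let $H$ be a countable directed network with finite degrees and real arc costs $\gamma$, and suppose that $\Gamma=\sum_e\gamma(e)^-<\infty$. If every directed cycle and every directed line has nonnegative cost, then there is a function $\pi$ vanishing at infinity with $\gamma^\pi\ge0$.*

**Proof:** Write $\gamma(S)$ for the total cost of an arc set $S$. Let $h(k)$ be the supremum of $0$ and the numbers $-\gamma(Q)$, where $Q$ ranges over the infinite directed paths that end at $k$. Define
$$\pi(i)=\inf\{\gamma(Q)+h(k):k\in N,\ Q\text{ a finite directed path from }i\text{ to }k\},$$
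where the path with no arcs is allowed. Then $0\le h\le\Gamma$ and $-\Gamma\le\pi\le h$. An arc $e=(i,j)$ followed by a path from $j$ to $k$ splits into a path from $i$ to $k$ and at most one directed cycle. Hence $\pi(i)\le\gamma(e)+\pi(j)$, that is, $\gamma^\pi\ge0$.

Every sequence of directed paths $Q_n$ has a subsequence along which each arc is eventually present or eventually absent. Let $S$ be the set of arcs that are eventually present. Since $\Gamma<\infty$, Fatou's lemma gives $\gamma(S)\le\liminf\gamma(Q_n)$ along this subsequence. Consider a node that is an end node of only finitely many $Q_n$. As its degree is finite, it meets either no arc of $S$, or exactly one entering and one leaving arc of $S$. This has two consequences.

(a) If each node is an end node of only finitely many $Q_n$, then $S$ is a disjoint union of directed cycles and directed lines. Thus $\gamma(S)\ge0$.

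(b) If the $Q_n$ start at distinct nodes and all end at $k$, then $S$ is such a union together with an infinite directed path ending at $k$. Thus $\gamma(S)\ge-h(k)$.

Fix $\varepsilon>0$. If $h(k_n)>\varepsilon$ for infinitely many distinct nodes $k_n$, there are infinite paths ending at these nodes with cost below $-\varepsilon$. This contradicts (a). So $h$, and hence $\pi$, exceeds $\varepsilon$ at only finitely many nodes.

Suppose that $\pi(i_n)<-\varepsilon$ for infinitely many distinct nodes $i_n$. Choose paths $Q_n$ from $i_n$ to $k_n$ with $\gamma(Q_n)+h(k_n)<-\varepsilon$. After passing to a subsequence, the $k_n$ are all distinct or all equal. The first case contradicts (a), since $h\ge0$, and the second contradicts (b). □

Passing from costs to reduced costs in an infinite network usually leaves a term at infinity. The next lemma shows that no such term appears here, however fast the flow grows.

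**Lemma 3.3** *Let $H$ be a countable directed network with finite degrees and real arc costs $\gamma$. Suppose that $\pi$ vanishes at infinity and $\gamma^\pi\ge0$. If $z\ge0$ is a circulation with $\sum_e\gamma(e)^-z(e)<\infty$, then*
$$\sum_e\gamma(e)z(e)=\sum_e\gamma^\pi(e)z(e).$$

**Proof:** For $e=(i,j)$ put $\Delta(e)=\pi(j)-\pi(i)$. For each $t\ne0$, one of the complementary sets $\{\pi>t\}$ and $\{\pi\le t\}$ is finite. The circulation therefore carries equal amounts between them in the two directions. Integrating over $t$ gives
$$D:=\sum_e\Delta(e)^+z(e)=\sum_e\Delta(e)^-z(e)\in[0,\infty].$$
If $D<\infty$, the claim follows from $\gamma^\pi=\gamma+\Delta$. If $D=\infty$, the inequalities $\Delta^-\le\gamma^+$ and $\Delta^+\le\gamma^\pi+\gamma^-$ show that both sides of the claimed identity equal $\infty$. □

Let $f$ have the form (1). Denote by $A_0$ the set of arcs whose two coefficients $\mu_b$ are both finite. For $a\in A_0$, let $c(a)$ be the coefficient of its lower bound minus that of its upper bound. We call $\pi$ *complementary* to $x\in P$ if, for all $a\in A_0$,
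$$c^\pi(a)>0\ \Rightarrow\ x(a)=\ell(a),\qquad c^\pi(a)<0\ \Rightarrow\ x(a)=u(a).\tag{2}$$

**Proposition 3.4** *Let $f$ have the form (1), let $f(x)<\infty$, and let $P_0$ be the set of flows in $P$ that agree with $x$ outside $A_0$.*

*(i) If $\pi$ vanishes at infinity and is complementary to $x$, then for all $y\in P_0$,*
$$f(y)=f(x)+\sum_{a\in A_0}\Big(c^\pi(a)^+\,(y(a)-\ell(a))+c^\pi(a)^-\,(u(a)-y(a))\Big).\tag{3}$$

*(ii) If $x$ is separated and minimizes $f$, then such a $\pi$ exists.*

**Proof:** Form the residual network $H$ as follows. For each $a=(i,j)\in A_0$, include a forward arc $(i,j)$ with cost $c(a)$ and capacity $u(a)-x(a)$, and a backward arc $(j,i)$ with cost $-c(a)$ and capacity $x(a)-\ell(a)$. Omit the arcs of zero capacity. Write $\gamma$ for the costs and $\operatorname{cap}$ for the capacities. Condition (2) says precisely that $\gamma^\pi\ge0$ on $H$. Moreover,
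$$\sum_e\gamma(e)^-\operatorname{cap}(e)\le\sum_b\mu_bs_b(x)<\infty.\tag{4}$$

Let $z$ be a circulation in $H$ with $0\le z\le\operatorname{cap}$. Adding its forward values to $x$ and subtracting its backward values gives a flow $y\in P_0$, and every $y\in P_0$ arises in this way. By (1) and (4),
$$f(y)-f(x)=\sum_{a\in A_0}c(a)(y(a)-x(a))=\sum_e\gamma(e)z(e).\tag{5}$$

For (i), Lemma 3.3 lets us replace $\gamma$ by $\gamma^\pi$ in (5). This gives $f(y)-f(x)=\sum_{a\in A_0}c^\pi(a)(y(a)-x(a))$, which is (3) in view of (2).

For (ii), all capacities in $H$ are at least some $\theta>0$. Hence (4) gives $\sum_e\gamma(e)^-<\infty$. We may send $\theta$ units along any directed cycle or directed line of $H$, so by (5) its cost is nonnegative. Lemma 3.2 now supplies $\pi$. □

**Theorem 3.5** *Let $f$ be a proper lower semicontinuous affine function on $P$ that attains its minimum at a separated flow. Then there are $\lambda_b\in[0,\infty]$ such that*
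$$f(y)=\min_Pf+\sum_b\lambda_bs_b(y)\qquad(y\in P).\tag{6}$$

**Proof:** Expand $f$ by Lemma 3.1, and apply Proposition 3.4 to a separated minimizer $x$. For arcs in $A_0$ take the coefficients from (3). For the other arcs put $\lambda_b=\infty$ if $\mu_b=\infty$, and $\lambda_b=0$ otherwise. Every bound with $\mu_b=\infty$ is active at $x$, so $P_0$ is exactly the set on which all these bounds are active. Thus (6) holds on $P_0$ by (3), and both sides are infinite elsewhere. □

**Corollary 3.6** *A closed face that contains a separated flow is a coordinate face.*

**Proof:** Let $f=0$ on the face and $f=\infty$ elsewhere. This function is affine by the definition of a face, and lower semicontinuous because the face is closed. By (6), it vanishes exactly where all bounds with $\lambda_b>0$ are active. □

### 3.3 Characterizing closed faces under non-vanishing support

Assumption 2.1 does not guarantee that separated flows exist. Take a path $1\to2\to\cdots$ with bounds $0$ and $1$. Let an infinite directed path with bounds $0$ and $2^{-t-1}$ enter each node $t$, and let all demands be zero. The extreme points are the flows in which each entering path is empty or full. If the first full path enters at $t$, then all free arcs carry between $2^{-t-1}$ and $1/2$. So Assumption 2.1 holds, but no flow is separated.

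We will show that arcs of very small width can be frozen without losing the information that we need. The argument takes place in finite projections. For a finite set $S\subseteq A$, let $F_S$ be the projection of $F$ onto $\mathbb R^S$.

**Lemma 3.7** *If $F$ is a closed face and $S\subseteq A$ is finite, then $F_S$ is a polytope. Each of its edges is parallel to a vector in $\{0,\pm1\}^S$.*

**Proof:** Let $y,y'\in F$ and $z=y'-y$. Say that a vector *conforms* to $z$ if its value on each arc $a$ lies between $0$ and $z(a)$. Choose $n$ so large that every arc of $S$ meets one of the first $n$ nodes. Keep only the arcs meeting these nodes, and merge all other nodes into one. In this finite network $z$ is a circulation, so it is a sum of conforming cycle flows [2, Chapter 3].

Group these cycle flows by their sign pattern $\sigma\in\{0,\pm1\}^S$, extend each group total by zero, and let $n\to\infty$ along a subsequence on which all the totals converge. We obtain circulations $z^\sigma$ in $G$ that conform to $z$. On $S$, each $z^\sigma$ is a nonnegative multiple of $\sigma$, and $\sum_\sigma z^\sigma=z$. The flows $y+z^\sigma$ and $y'-z^\sigma$ are feasible and have the same midpoint as $y$ and $y'$. Hence $y+z^\sigma\in F$.

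It follows that, for each $v\in F_S$, the cone generated by $F_S-v$ is generated by a subset of $\{0,\pm1\}^S$. There are only finitely many such cones. Distinct extreme points $v,v'$ have distinct cones, since $v'-v$ lies in the cone at $v$ but not in the cone at $v'$. So the compact convex set $F_S$ has finitely many extreme points and is a polytope. Each edge at $v$ spans an extreme ray of the cone at $v$, which gives the second claim. □

Given $\delta>0$, call an arc *narrow* if its width is less than $\delta$, and *wide* otherwise.

**Lemma 3.8** *Suppose that Assumption 2.1 holds. Let $F$ be a closed face, and let $O\subseteq\mathbb R^A$ be an open set meeting $\operatorname{ext}F$. There are $y\in\operatorname{ext}F$ and $\delta_0>0$ such that the following hold whenever $0<\delta\le\delta_0$.*

*(i) Every flow in $F$ agrees on the narrow arcs with some flow in $F\cap O$.*

*(ii) If a bound of a wide arc is inactive at some flow in $F$, then it is inactive at a flow in $F$ that agrees with $y$ on the narrow arcs.*

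**Proof:** The sets
$$E_\theta=\{x\in P:r_x(a)\notin(0,\theta)\text{ for all }a\in A\}$$
are closed, and by Assumption 2.1 the sets $E_{1/k}$ cover $\operatorname{ext}F$. The extreme points of a compact metrizable convex set form a $G_\delta$ set [7, Proposition 1.3], so Baire's theorem applies to $O\cap\operatorname{ext}F$. It yields $y\in\operatorname{ext}F$, a finite set $W\subseteq A$ and $\theta>0$ such that the neighborhood
$$V=\{p\in\mathbb R^A:|p(a)-y(a)|<\theta\text{ for all }a\in W\}$$
satisfies $V\subseteq O$ and $V\cap\operatorname{ext}F\subseteq E_\theta$.

As in [9], the arcs free at $y$ contain no cycle or line, since $\theta$ units could be sent along it in either direction. Deleting a free arc $a$ thus splits its component of free arcs into two parts. By König's lemma, one of them is finite. Summing the balance equations over that part expresses the flow on $a$, for every feasible flow, in terms of the flows on finitely many arcs that are restricted at $y$.

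Call a finite arc set *complete* if it contains these restricted arcs for each of its free arcs. Every finite set lies in a complete one. For a complete set $S$,
$$\text{a feasible flow that equals $y$ on the restricted arcs of $S$ equals $y$ on $S$.}\tag{7}$$
Enlarge $W$ to be complete, which only shrinks $V$. Let $\delta_0$ be the minimum of $\theta$ and the positive widths of arcs in $W$, and let $0<\delta\le\delta_0$.

*Claim.* Let $S\supseteq W$ be finite, and let $v$ be a vertex of $F_S$ that equals $y$ on $W$. Let $v+t\sigma$ be an adjacent vertex, where $t>0$ and $\sigma\in\{0,\pm1\}^S$. Suppose that $\sigma(e)\ne0$ for a wide arc $e$ with $v(e)\in\{\ell(e),u(e)\}$. Then $t\ge\delta$, and consequently $\sigma$ is zero on all narrow arcs of $S$.

Indeed, the flows in $F$ that project to $v+t\sigma$ form a closed face. By the Krein–Milman theorem, one of them, say $y'$, lies in $\operatorname{ext}F$. If $t<\delta$, then $y'\in V$, and $0<r_{y'}(e)\le t<\theta$ because $e$ has width at least $\delta$. This contradicts $y'\in E_\theta$ and proves the claim.

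To prove (i), let $p\in F$, let $S_0$ be a finite set of narrow arcs, and put $S=W\cup S_0$. By (7), the set $Q=\{v\in F_S:v=y\text{ on }W\}$ is a face of $F_S$. Suppose that no point of $Q$ agrees with $p$ on $S_0$. Then some linear function $\phi$ of the coordinates in $S_0$ has $\phi(p)>\max_Q\phi$. Choose a vertex $v$ of $Q$ attaining this maximum. Since $v$ does not maximize $\phi$ on the polytope $F_S$, some edge of $F_S$ at $v$ increases $\phi$.

This edge changes a narrow arc. It also leaves $Q$, so by (7) it changes an arc of $W$ that is restricted at $y$. The latter arc has positive width and is therefore wide. This contradicts the claim. Hence, for every $S_0$, some flow in $F$ equals $y$ on $W$ and $p$ on $S_0$. By compactness, a single flow in $F$ equals $y$ on $W$ and $p$ on all narrow arcs. It lies in $V\subseteq O$.

To prove (ii), let $b$ be the bound and $e$ its arc. If $s_b(y)>0$, then $y$ itself will do. Otherwise let $S\supseteq W\cup\{e\}$ be complete. By (7), the projection of $y$ is a vertex of $F_S$. It does not maximize $s_b$, so some edge at this vertex increases $s_b$. By the claim, the other end of that edge is the projection of a flow $p^S\in F$ that has $s_b(p^S)\ge\delta$ and equals $y$ on the narrow arcs of $S$. Let $S$ increase to $A$ and take a limit point of the flows $p^S$. □

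We can now prove the main result.

**Theorem 3.9** *If Assumption 2.1 holds, then every closed face of $P$ is a coordinate face.*

**Proof:** Let $F$ be a closed face. Let $\hat F\supseteq F$ be the coordinate face defined by the bounds that are active throughout $F$, and suppose that $\hat F\ne F$. By the Krein–Milman theorem, $\hat F$ has an extreme point outside $F$.

Apply Lemma 3.8 twice: to $F$ with $O=\mathbb R^A$, and to $\hat F$ with $O=\mathbb R^A\setminus F$. Let $y\in\operatorname{ext}F$ be the point given by the first application, and take $\delta$ small enough for both. Part (i) of the second application gives a flow $p\in\hat F\setminus F$ that agrees with $y$ on the narrow arcs.

Replace both bounds of every narrow arc $a$ by $y(a)$, and let $P'\subseteq P$ be the new feasible set. In this problem $y$ is separated. Its free arcs satisfy Assumption 2.1, and the inactive bound of each restricted wide arc has slack at least $\delta$. By Corollary 3.6, the closed face $F\cap P'$ of $P'$ is a coordinate face.

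Since $p\in P'\setminus F$, some bound $b$ is active throughout $F\cap P'$ but inactive at $p$. It belongs to a wide arc, as the narrow arcs now have width zero. By part (ii) of the first application, $b$ is active throughout $F$. It is then active throughout $\hat F$, contradicting $p\in\hat F$. □

**Corollary 3.10** *Suppose that Assumption 2.1 holds. The smallest closed face containing a feasible flow $x$ is $P(x)$, and every closed face has this form. Every closed face is also the set of minimizers of a linear cost that is continuous on $P$.*

**Proof:** Every coordinate face containing $x$ contains $P(x)$, which proves the first statement. Given a closed face $F$, choose $x^1,x^2,\ldots\in F$ so that each bound that is inactive somewhere in $F$ is inactive at some $x^k$. Then $F=P(\sum_k2^{-k}x^k)$. Finally, let $b_1,b_2,\ldots$ be the bounds defining $F$. For positive weights $\varepsilon_k$ decreasing fast enough, $\sum_k\varepsilon_ks_{b_k}$ is a constant plus a linear cost that converges uniformly on $P$. Its set of minimizers is $F$. □

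When $x$ is extreme, the corollary gives $P(x)=\{x\}$, which recovers [9, Theorem 3.15]. The next consequence applies to every optimal flow, including those whose slacks tend to zero.

**Corollary 3.11** *Suppose that Assumption 2.1 holds, and let $f$ be a proper lower semicontinuous concave function on $P$. If $x$ minimizes $f$, then so does every flow in $P(x)$.*

**Proof:** The set $M$ of minimizers is closed. By concavity, it contains the endpoints of every feasible segment whose interior it meets. It therefore contains the smallest face through each of its points [14, Corollary 5.3].

By Zorn's lemma, there is a maximal convex set $C\subseteq M$ containing $x$. Its closure is convex and lies in $M$, so $C$ is closed. The union of the smallest faces through the points of a convex set is a face [14, Theorem 7.2]. For $C$ this union lies in $M$, so it equals $C$. Thus $C$ is a closed face, and $P(x)\subseteq C$ by Corollary 3.10. □

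### 3.4 Problems with integer data

With integer data every extreme point is separated, so all the preceding results apply.

**Theorem 3.12** *If $d$, $\ell$ and $u$ are integral, then every closed face of $P$ is a coordinate face, and every proper lower semicontinuous affine function on $P$ has a representation (6).*

**Proof:** Every closed face contains an extreme point of $P$, which is integral and hence separated. The first statement follows from Corollary 3.6. The minimizers of the function form a closed face, so the second follows from Theorem 3.5. □

The description of faces also extends to integer data with some infinite bounds, in the form that every closed face containing $x$ contains $P(x)$. Given $y\in P(x)$, replace each infinite bound by an integer strictly beyond both $x(a)$ and $y(a)$, and apply Corollary 3.10 to the resulting problem.

We return to finite bounds and consider a linear cost $\sum_ac(a)y(a)$. Put $m(a)=\min\{c(a)\ell(a),c(a)u(a)\}$, and call $c$ *summably bounded below* if $\sum_am(a)^-<\infty$. Examples are arbitrary nonnegative costs when $\ell\ge0$, and costs of either sign with $\sum_a|c(a)|\max\{|\ell(a)|,|u(a)|\}<\infty$.

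**Theorem 3.13** *Let $d$, $\ell$ and $u$ be integral, and let $c$ be summably bounded below. A feasible flow $x$ of finite cost is optimal if and only if some $\pi$ vanishing at infinity satisfies (2) for all $a\in A$. A single $\pi$ serves for all optimal flows.*

**Proof:** We have
$$c(a)y(a)=m(a)+c(a)^+(y(a)-\ell(a))+c(a)^-(u(a)-y(a)).$$
The sum $\sum_am(a)$ is finite because some flow has finite cost. So the cost has the form (1), with $A_0=A$, and it is lower semicontinuous and affine. If $\pi$ exists for $x$, then (3) shows that $x$ is optimal.

Conversely, the cost has an extreme minimizer, which is separated. Proposition 3.4 gives $\pi$ for this minimizer. Every term of the sum in (3) must vanish at every optimal flow, so every optimal flow satisfies (2) with this $\pi$. □

Both theorems can fail for real data. In Example 2 the flow $(\frac12,\frac12)$ minimizes $s+t$ and has no active bound. Either (3) or (6) would then force $s+t$ to be constant on $P$.

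## 4 An Application to Infinite Horizon Lot-Sizing with Backlogging

In period $t=1,2,\ldots$ a producer faces demand $d_t$, produces $p_t$ units, and ends the period with inventory $I_t$ and backlog $B_t$. With $I_0=B_0=0$, a plan is feasible if for all $t$
$$I_{t-1}-B_{t-1}+p_t=d_t+I_t-B_t,$$
$$0\le p_t\le\bar p_t,\qquad 0\le I_t\le\bar I_t,\qquad 0\le B_t\le\bar B_t.$$
We take the demands and capacities to be integers.

We use the network of [9]. Period $t$ is a node, inventory flows on the arc $(t,t+1)$, and production reaches node $t$ along its own infinite directed path of capacity $\bar p_t$. We add an arc $(t+1,t)$ for the backlog. The opposite arcs between consecutive periods allow the behavior seen in Example 1.

**Proposition 4.1** *Suppose that the cost of a plan is a sum of nonnegative lower semicontinuous concave functions of the individual variables, and that some feasible plan has finite cost.*

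*(i) Given an optimal plan, every feasible plan that is at zero wherever the given plan is at zero, and at capacity wherever it is at capacity, is also optimal.*

*(ii) Suppose that the costs are linear, with nonnegative unit costs $c_t$, $h_t$ and $b_t$ for $p_t$, $I_t$ and $B_t$. A feasible plan of finite cost is optimal if and only if there are prices $\rho_t\to0$ with the following property. Assign to $p_t$, $I_t$ and $B_t$ the reduced costs*
$$c_t-\rho_t,\qquad h_t+\rho_t-\rho_{t+1},\qquad b_t+\rho_{t+1}-\rho_t.$$
*Then each variable with positive reduced cost is zero, and each variable with negative reduced cost is at capacity.*

**Proof:** The total cost is proper, lower semicontinuous and concave, so (i) is Corollary 3.11.

For (ii), charge $c_t$ on the last arc of the $t$th production path and nothing on its other arcs. Given an optimal plan, take $\pi$ from Theorem 3.13 and put $\rho_t=-\pi(t)$. The conditions on $I_t$ and $B_t$ are then (2). Since $\pi$ vanishes at infinity, the reduced costs along the $t$th production path telescope to $c_t-\rho_t$. If this number is positive, some arc of the path has positive reduced cost, so $p_t=0$. If it is negative, then likewise $p_t=\bar p_t$.

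Conversely, given the prices, put $\pi(t)=-\rho_t$ and $\pi=0$ at all other nodes. This function vanishes at infinity and satisfies (2), so the plan is optimal by Theorem 3.13. □

Part (i) covers set-up costs. In part (ii) the prices need only tend to zero, and no rate relative to the demands or capacities is required.

## 5 Conclusions and Future Research

For networks with finite degrees and finite bounds, non-vanishing support at the extreme points controls all the closed faces: they are exactly the sets $P(x)$. With integer data, the slacks of the bounds also generate every nonnegative proper lower semicontinuous affine function, up to its minimum value. Example 3 shows that both statements can fail for other totally unimodular systems.

Two questions remain. We have proved the representation (6) only when there is a separated minimizer, and we do not know whether Assumption 2.1 alone implies it. It would also be interesting to determine which totally unimodular matrices with finite rows satisfy Theorem 3.12 for all integer data. The class contains the incidence matrices of networks with finite degrees and excludes the matrix of Example 3.
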